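# Signed Averaging Removes a Factor of the Horizon from Contractive Markovian Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For stochastic approximation (SA) with Markovian noise and a $\beta$-contraction in the $\ell_\infty$-norm, Chen, Maguluri, Shakkottai, and Shanmugam bound the mean-square error after $k$ steps by $O(\log d\,\log k/((1-\beta)^3k))$. Later work removed the factor $\log k$, but the cube remained. We show that one of its three factors comes from a deterministic shift of the iterates. If the mean operator has directional derivatives at its fixed point, this shift is proportional to the square root of the step size, and a signed average of the same iterates cancels it. The resulting finite-sample bound holds in any norm. In the $\ell_\infty$-norm its leading term is $O(\log d/((1-\beta)^2k))$, which no estimator can improve and no average with nonnegative weights can attain. For piecewise smooth operators, the estimate needs no tuning and is asymptotically normal. Applied to unmodified asynchronous $Q$-learning, it gives the optimal $(1-\gamma)^{-3}$ leading term without assuming a unique optimal policy.

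**Keywords:** Markovian stochastic approximation • nonsmooth contraction • iterate averaging • extrapolation • reinforcement learning

## 1. Introduction

Many problems in optimization and reinforcement learning (RL) ask for the fixed point of an operator that can only be sampled. The standard method is the SA recursion

$$x_{k+1}=x_k+\alpha_k\big(F(x_k,Y_k)-x_k+w_k\big),\tag{1}$$

where $x_k\in\mathbb R^d$, $\{Y_k\}$ is a finite Markov chain with stationary distribution $\mu$, and $w_k$ is additional noise. Suppose that $\bar F=\mathbb E_\mu[F(\cdot,Y)]$ is a $\beta$-contraction in some norm, with fixed point $x^*$, and write $\delta=1-\beta$.

Chen et al. (2024, Theorem 1) bound the mean-square error of (1) in any such norm. In the $\ell_\infty$-norm, step sizes of order $1/(\delta k)$ give $O(\log d\,\log k/(\delta^3k))$. Step sizes of order $k^{-\xi}$ with $\xi<1$ do not need a coefficient tuned to $\delta$, but give only $O(\log k/k^\xi)$.

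If $\bar F$ is smooth at $x^*$, averaging the iterates removes both the tuning and one factor $1/\delta$. Bellman operators, however, have a kink at $x^*$ when actions with different transition laws tie for optimality, and ordinary averaging can then fail. We instead regress the iterates on $\sqrt{\alpha_j}$ by least squares and report the intercept. For $k\ge2$, this is

$$\hat x_k=\sum_{j<k}c_{j,k}x_j,\qquad c_{j,k}=\frac{S_2-S_1\sqrt{\alpha_j}}{kS_2-S_1^2},\qquad S_1=\sum_{j<k}\sqrt{\alpha_j},\quad S_2=\sum_{j<k}\alpha_j.\tag{2}$$

The weights satisfy $\sum_jc_{j,k}=1$ and $\sum_jc_{j,k}\sqrt{\alpha_j}=0$. Computing $\hat x_k$ takes two running vector sums and leaves (1) unchanged.

### 1.1. Main Contributions

**1.1.1. An Optimal Leading Term for Markovian SA.** Theorem 1 bounds the error of any linear combination of the iterates, in any norm. The table summarizes the consequences for piecewise smooth $\ell_\infty$-contractions, with the noise level held fixed.

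| Output | Step sizes | Leading mean-square error |
|---|---|---|
| Last iterate (Chen et al. 2024) | Tuned, order $1/k$ | $O(\log d\,\log k/(\delta^3k))$ |
| Last iterate, martingale noise (Chandak 2026) | Tuned, order $1/k$ | $O(\log d/(\delta^3k))$ |
| Any convex average (Proposition 4) | Any nonincreasing | $\Omega(1/(\delta^3k))$ |
| **Estimate (2) (Corollary 1)** | **Untuned, order $k^{-\xi}$, $1/2<\xi<1$** | $O(\log d/(\delta^2k))$ |
| Any estimator (Proposition 4) | Not applicable | $\Omega(\log d/(\delta^2k))$ |

The improvement uses two conditions that Chen et al. do not impose. The noise at $x^*$ must be time homogeneous, and $\bar F$ must be directionally differentiable at $x^*$. Both hold for $Q$-learning, $V$-trace, and $n$-step TD. Our lower-order terms depend on the local shape of $\bar F$, which Proposition 4 shows to be unavoidable for linear combinations of the iterates. They also contain one coupling constant that we do not make explicit.

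**1.1.2. Optimal Horizon Dependence for $Q$-Learning.** Applying (2) to asynchronous $Q$-learning gives a leading mean-square error of order $\log(|\mathcal S||\mathcal A|)/(\mathcal K_{\min}(1-\gamma)^3k)$. Here $\gamma$ is the discount factor and $\mathcal K_{\min}$ is the smallest stationary visitation probability. Ties between optimal actions are allowed.

### 1.2. Summary of the Technical Approach

A Lyapunov function of $x_k-x^*$ measures the mean and the fluctuation together. We treat them separately, in three steps.

First, we couple (1) with a recursion driven by independent Gaussian noise. Second, contraction limits the influence of each noise vector on later iterates, so a Gaussian Poincaré-type inequality bounds the fluctuation by order $\sqrt{\alpha_k/\delta}$. Third, a directional derivative is positively homogeneous, so the error divided by $\sqrt{\alpha_k}$ follows a stationary diffusion. The mean error is therefore close to $\sqrt{\alpha_k}\,b$ for a single vector $b$. This vector can have size $1/\delta$, but (2) cancels it exactly.

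### 1.3. Related Literature

Haque and Maguluri (2024) and Liu et al. (2026) use the Poisson equation to remove the factor $\log k$ from last-iterate bounds. Chandak (2026) derives the $\delta^{-3}$ bound with the noise-averaging device of Bravo and Cominetti (2024), which we also use. Chen and Maguluri (2026) survey the area.

The averaging theory of Polyak and Juditsky (1992) relies on linearizing the mean operator at $x^*$, as do its recent Markovian refinements (Zhang and Xie 2026a). Mou et al. (2022) obtain optimal leading terms for nonsmooth contractions by variance reduction. Their method uses independent samples, evaluates each at two points, and replaces (1) by a different recursion.

The closest work is Zhang et al. (2024). They show that nonsmooth SA with a constant step size $\alpha$ has a steady-state bias of order $\sqrt\alpha$, and they reduce it by Richardson–Romberg extrapolation across runs. Zhang and Xie (2026b) extend the steady-state theory to Markovian multiplicative noise. The idea of cancelling a square-root bias is theirs; see Dieuleveut et al. (2020) for extrapolation in the smooth case. What we add is that cancellation along one trajectory with decreasing step sizes attains the rate $1/k$ with the optimal dependence on $\delta$ and $d$. Separating the bias of SA from its concentration also appears, in Euclidean space, in Frikha and Menozzi (2012).

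## 2. Finite-Sample Analysis of Signed Averages

Throughout, $\|\cdot\|$ denotes the contraction norm and its induced matrix norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The process $(x_k,Y_k)$ is adapted to a filtration $\{\mathcal F_k\}$, and $\|x_0\|_{L^2}<\infty$.

**Assumption 1 (Contraction).** For some $\beta\in(0,1)$, we have $\|\bar F(x)-\bar F(x')\|\le\beta\|x-x'\|$ for all $x,x'$.

**Assumption 2 (Lipschitz Continuity).** Each map $F(\cdot,y)$ is $A_1$-Lipschitz.

**Assumption 3 (Ergodicity).** Relative to $\{\mathcal F_k\}$, the process $\{Y_k\}$ is a finite, irreducible, aperiodic Markov chain with transition matrix $P$.

**Assumption 4 (Additional Noise).** We have $w_k=w^*(Y_k,\omega_k)+w_k'$, where both terms are $\mathcal F_{k+1}$-measurable and the following hold.

1. The $\omega_k$ are i.i.d. and independent of the chain. Each $w^*(y,\omega_0)$ has mean zero and a finite exponential moment.
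2. $\mathbb E[w'_k\mid\mathcal F_k]=0$ and $\|w_k'\|_{L^2}\le A_2\|x_k-x^*\|_{L^2}$.

The first three assumptions are those of Chen et al. (2024). The fourth covers $w_k=0$ and Gaussian noise, but not every martingale difference sequence that they allow.

### 2.1. A Gaussian Comparison Process

The noise at the solution is $\zeta_k=F(x^*,Y_k)-x^*+w^*(Y_k,\omega_k)$. Let

$$B=\max_y\|F(x^*,y)-x^*+w^*(y,\omega_0)\|_{L^2},\qquad \Sigma=\lim_{n\to\infty}\frac1n\operatorname{Cov}\Big(\sum_{i<n}\zeta_i\Big).$$

The matrix $\Sigma$ may be singular.

We use the following theorem of Bashtova and Shashkin (2022), a multivariate counterpart of a result of Merlevède and Rio (2015). Let $S(t)$ be an $\mathbb R^d$-valued cumulative process, that is, one whose cycle lengths and within-cycle increments form an i.i.d. sequence. Suppose that the increment over a cycle has mean zero, and that the cycle length and the largest displacement within a cycle have finite exponential moments. Then $S$ can be coupled with a Brownian motion $Z$ having the asymptotic covariance of $S$ so that, for some positive constants $C_1,C_2,C_3$,

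$$\mathbb P\Big(\sup_{s\le t}\|S(s)-Z(s)\|\ge C_1\log t+x\Big)\le C_2e^{-C_3x},\qquad t\ge1,\ x>0.$$

Given $Y_0$, the partial sums of $\zeta_k$ satisfy these hypotheses, with cycles ending at the returns to $Y_0$. Hence, on an extension of the probability space, there are i.i.d. vectors $g_k\sim\mathcal N(0,\Sigma)$ such that

$$\Big\|\sum_{i<k}(\zeta_i-g_i)\Big\|_{L^2}\le\Lambda\log(k+2),\qquad k\ge0.\tag{3}$$

The constant $\Lambda>0$ depends only on the norm, the chain, and the noise at $x^*$. Define the comparison process by

$$z_0=x^*,\qquad z_{k+1}=z_k+\alpha_k\big(\bar F(z_k)-z_k+g_k\big).\tag{4}$$

We measure the noise level by

$$\sigma=\sup\Big\{\Big\|\sum_iM_ig_i\Big\|_{L^2}:\ \sum_i\|M_i\|^2\le1\Big\},$$

where the supremum is over finite families of deterministic $d\times d$ matrices. Lemma 1 bounds $\sigma$ explicitly.

Let $\kappa\ge1$ be such that $\|\sum_iD_i\|_{L^2}^2\le\kappa^2\sum_i\|D_i\|_{L^2}^2$ for all martingale difference sequences $\{D_i\}$. Such a constant exists by equivalence of norms and does not depend on $\beta$. Finally, set

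$$A=A_1+A_2+1,\qquad d_Y(t)=\max_y\|P^t(y,\cdot)-\mu\|_{TV},\qquad \tau=1+2\sum_{t\ge1}d_Y(t).$$

**Condition 1.** The step sizes are $\alpha_k=\alpha/(k+h)^\xi$ with $\xi\in(1/2,1]$ and $h\ge1$. They satisfy

$$\frac1{\alpha_{k+1}}-\frac1{\alpha_k}\le\frac\delta2\quad\text{for all }k,\qquad \sqrt{\alpha_0}\le\frac{\delta}{880\,\kappa A\tau}.$$

For $\xi<1$, this holds once $h$ is large enough. For $\xi=1$, it also requires $\alpha\ge2/\delta$. Define

$$R=\frac{4\|x_0-x^*\|_{L^2}}{\sqrt{\alpha_0}}+B+\frac{32\sigma+200\Lambda\sup_j\sqrt{\alpha_j}\log(j+2)}{\delta},$$

$$e_k=\alpha_k\Big(\frac{R}{2\sqrt{\alpha_0}}+\frac{50\Lambda\log(k+2)}{\delta}\Big).$$

Assumptions 1–4 and Condition 1 are in force in the next three propositions, which are proved in Section 2.4.

**Proposition 1.** For all $k\ge0$, we have $\|x_k-z_k\|_{L^2}\le e_k$ and $\|x_k-x^*\|_{L^2}\le R\sqrt{\alpha_k}$.

### 2.2. Separating the Fluctuation from the Shift

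The fluctuation bound needs no regularity beyond contraction.

**Proposition 2.** For all $k$ and all real $c_0,\dots,c_k$,

$$\|z_k-\mathbb Ez_k\|_{L^2}\le\sigma\sqrt{\frac{5\alpha_k}{\delta}},\qquad \Big\|\sum_jc_j(z_j-\mathbb Ez_j)\Big\|_{L^2}\le\frac\sigma\delta\Big(5\sum_jc_j^2\Big)^{1/2}.$$

To describe the mean, fix any $\beta$-contraction $H$ with $H(tx)=tH(x)$ for all $t\ge0$. We measure how well $H$ approximates $\bar F$ at distance $r$ from $x^*$ by

$$\Psi(r)=\sup_x\frac{\|\bar F(x^*+x)-x^*-H(x)\|}{1+\|x\|^2/r^2}.\tag{5}$$

If $\bar F$ has one-sided directional derivatives at $x^*$, we take

$$H(x)=\lim_{t\downarrow0}\frac{\bar F(x^*+tx)-x^*}{t}.$$

This is a positively homogeneous $\beta$-contraction. By Lipschitz continuity, the convergence is uniform on the unit sphere. The numerator in (5) is then at most $\epsilon\|x\|+C_\epsilon\|x\|^2$ for every $\epsilon>0$, so $\Psi(r)=o(r)$ as $r\to0$.

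We say that $\bar F$ has *order* $\theta\in(0,1]$ if the numerator is at most $L\|x\|^{1+\theta}$ for some $L$. In that case $\Psi(r)\le Lr^{1+\theta}$. This is a local condition, because the numerator never exceeds $2\|x\|$. Operators built from finitely many $C^2$ functions by maxima and minima have order one, and we call them piecewise smooth.

Let $\lambda=1/(2\alpha)$ if $\xi=1$, and $\lambda=0$ otherwise. With $W$ a standard Brownian motion, consider

$$dU=\big(H(U)+\lambda U-U\big)\,dt+\Sigma^{1/2}dW.\tag{6}$$

Put $t_k=\sum_{j<k}\alpha_j$ and

$$e_k'=\frac{8\Psi(R\sqrt{\alpha_k})}{\delta}+\frac{2\sigma\,\mathbb 1_{\{\xi<1\}}}{\delta^2(k+h)\sqrt{\alpha_k}}.$$

**Proposition 3.** Equation (6) has a unique invariant law. Its stationary solution satisfies $\|U(t)\|_{L^2}\le\sigma/\delta$ and can be coupled with a copy of $\{z_k\}$ so that

$$\mathbb E\|z_k-x^*-\sqrt{\alpha_k}\,U(t_k)\|\le e_k+e_k',\qquad k\ge0.$$

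### 2.3. Finite-Sample Bounds

Let $b=\mathbb EU(0)$ and $\varepsilon_k=2e_k+e_k'$. Then $\|b\|\le\sigma/\delta$.

**Theorem 1.** Under Assumptions 1–4 and Condition 1, the following hold for every $k\ge0$.

(1) The last iterate satisfies

$$\|x_k-x^*-\sqrt{\alpha_k}\,b\|_{L^2}\le\sigma\sqrt{\frac{5\alpha_k}{\delta}}+\varepsilon_k.$$

(2) For all real $c_0,\dots,c_k$,

$$\Big\|\sum_jc_j\big(x_j-x^*-\sqrt{\alpha_j}\,b\big)\Big\|_{L^2}\le\frac\sigma\delta\Big(5\sum_jc_j^2\Big)^{1/2}+\sum_j|c_j|\varepsilon_j.$$

If $\sum_jc_j=1$ and $\sum_jc_j\sqrt{\alpha_j}=0$, the left side equals $\|\sum_jc_jx_j-x^*\|_{L^2}$.

(3) Both inequalities remain true with $x^*+\sqrt{\alpha_j}\,b$ replaced by $\mathbb Ex_j$ and $\varepsilon_j$ replaced by $2e_j$. These versions do not involve $H$ or $\Psi$.

In the $\ell_\infty$-norm, the term that Chen et al. interpret as variance has order $\alpha_k/\delta^2$. Part (3) shows that the actual variance has order at most $\alpha_k/\delta$ for every contraction. Any excess comes from the mean, and the next result removes it.

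Let $q_k=k\sum_jc_{j,k}^2=(1-S_1^2/(kS_2))^{-1}$. Comparing sums with integrals gives $q_k\to q:=((2-\xi)/\xi)^2<9$.

**Corollary 1** (Proof in Appendix A). Let Assumptions 1–4 hold.

(1) Let $\alpha_k=2/(\delta(k+h))$, where $h$ is an integer satisfying Condition 1, and let $n=4k+3h$. Then

$$\|2x_n-x_k-x^*\|_{L^2}\le\frac{13\,\sigma}{\delta\sqrt{n+h}}+2\varepsilon_n+\varepsilon_k.$$

The remainder is $o(n^{-1/2})$ if $\bar F$ is directionally differentiable at $x^*$. It is $O(\log n/n)$ if $\bar F$ has order one.

(2) Let $\bar F$ have order $\theta$. Let $\alpha_k=\alpha/(k+h)^\xi$ with $1/(1+\theta)<\xi<1$ and arbitrary $\alpha>0$ and $h\ge1$. Then

$$\|\hat x_k-x^*\|_{L^2}\le\frac\sigma\delta\sqrt{\frac{5q_k}{k}}+O\Big(k^{-\min\{\xi(1+\theta)/2,\ 1-\xi/2\}}\log^2k\Big).$$

The remainder is $o(k^{-1/2})$, with a constant that depends on the instance and the step sizes.

(3) In the setting of (2),

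$$\sqrt k\,(\hat x_k-x^*)\Rightarrow\mathcal N(0,q\Gamma),\qquad\Gamma=\int_{\mathbb R}\operatorname{Cov}(U(0),U(t))\,dt.$$

For piecewise smooth operators, part (1) gives root-mean-square accuracy $\epsilon$ after $O(\sigma^2/(\delta^2\epsilon^2))+\tilde O(1/\epsilon)$ samples. The coefficient of the second term can be read from $\varepsilon_k$.

If $H$ is linear, then $\Gamma=(I-H)^{-1}\Sigma(I-H)^{-\top}$ is the Polyak–Juditsky covariance. In that case (2) costs only the factor $q$, which tends to one as $\xi\uparrow1$.

**2.3.1. Dependence on Dimension and Mixing.** Let $t_{\rm mix}=\min\{t\ge1:d_Y(t)\le1/4\}$.

**Lemma 1** (Proof in Appendix B). For the Euclidean norm, $\sigma^2=\operatorname{tr}\Sigma$. For the $\ell_\infty$-norm, $\sigma^2\le4\log(2d)\max_l\Sigma_{ll}$. For every norm, $\sigma^2\le14\kappa^2t_{\rm mix}B^2$.

Thus $\sigma$ hides no factor of $1/\delta$. The corresponding constant $\varphi_3$ of Chen et al. is of order $\log d/\delta$ in the $\ell_\infty$-norm.

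**2.3.2. Tightness.** Equip $\mathbb R^2$ with the norm $\|(m,s)\|=|m|+|s|$, which is the $\ell_\infty$-norm in the coordinates $(m+s,m-s)$. For $\beta\ge1/2$ and a $1$-Lipschitz function $\phi$ with $\phi(0)=0$, consider

$$F(m,s)=(\beta m+\beta\phi(s),\,0),\qquad w_k\sim\mathcal N(0,I_2),\qquad x_0=(1,s_0),\quad s_0\sim\mathcal N(0,1),\tag{7}$$

with all random variables independent. This operator is a $\beta$-contraction with $x^*=0$. The step sizes may be any deterministic nonincreasing sequence in $(0,1]$.

**Proposition 4** (Proof in Appendix C).

(1) In any norm, let $F(x,y)=\beta x+\delta x^*$, and let the $w_k$ be i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Any estimators $\tilde x_k$ based on $k$ adaptively chosen noisy evaluations satisfy

$$\liminf_{k\to\infty}\ k\sup_{\|x^*\|\le1}\mathbb E\|\tilde x_k-x^*\|^2\ge\frac{\mathbb E\|g_0\|^2}{\delta^2}.$$

(2) In (7) with $\phi(s)=|s|$, every deterministic convex combination of $x_0,\dots,x_k$ has mean-square error at least

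$$\frac1{24}\min\Big\{1,\ \max\Big(\frac{\alpha_k}{\delta^2},\frac1{\delta^3k}\Big)\Big\}.$$

(3) Suppose that $k\alpha_k\ge1$. For any real $c_0,\dots,c_k$ with sum one, there is a smooth $\phi$ in (7) for which

$$\mathbb E\Big\|\sum_jc_jx_j\Big\|^2\ge\min\Big\{\frac14,\ \frac{\alpha_k}{128\,\delta^2\log(16k\alpha_k)}\Big\}.$$

By part (1), our leading term is optimal up to an absolute constant in the Euclidean norm, and also in the $\ell_\infty$-norm with $\Sigma=I$. By part (2), negative weights are necessary, even when $\Psi\equiv0$.

Under Condition 1 and for large $k$, the bound in part (3) is at least of order $1/(\delta^3k\log(16/\delta))$. Hence no choice of weights achieves $\delta^{-2}$ uniformly over all contractions, and the remainder must depend on the local shape of $\bar F$.

### 2.4. Proof of Theorem 1

Translate the coordinates so that $x^*=0$. We record two elementary lemmas, prove Propositions 1–3, and then combine them.

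**2.4.1. Estimates on the Step Sizes.** For $\rho\in[\delta,1]$ and $i\le j$, write $\Pi^\rho_{i,j}=\prod_{l=i}^{j-1}(1-\rho\alpha_l)$. For $i<j$, write $T_{ij}=\alpha_i\Pi^\delta_{i+1,j}$. Call a nonnegative sequence $\{a_j\}$ *admissible* if $a_j/\alpha_j^{3/2}$ is nondecreasing.

**Lemma 2.**

(a) $\Pi^\rho_{i,j}\le(\alpha_j/\alpha_i)^2$, $\ \alpha_i\le2\alpha_{i+1}$, and $\sum_{i<j}\alpha_i\Pi^\rho_{i+1,j}\le1/\rho$.

(b) If $\{a_j\}$ is admissible, then $\sum_{i<j}\alpha_ia_i\Pi^\rho_{i+1,j}\le4a_j/\rho$.

(c) $\sum_{i<j}(\alpha_i\Pi^\rho_{i+1,j})^2\le2\alpha_j/\rho$ and $\sum_{j>i}T_{ij}\le2/\delta$.

*Proof.* Condition 1 gives $\alpha_{l+1}/\alpha_l\ge1-\delta\alpha_l/2$. This implies the first two claims in (a), and the third sum telescopes.

For (b), Bernoulli's inequality gives $a_{j+1}\ge(1-3\rho\alpha_j/4)a_j$. Therefore $(1-\rho\alpha_j)4a_j/\rho+\alpha_ja_j\le4a_{j+1}/\rho$, and induction applies.

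By (a), $\alpha_i\Pi^\rho_{i+1,j}\le2\alpha_j$, which gives the first claim in (c). For the second, fix $K$ and let $s_i=\sum_{j=i+1}^KT_{ij}$. Then

$$s_i=\alpha_i+\alpha_i(1/\alpha_{i+1}-\delta)s_{i+1}\le\alpha_i+(1-\delta\alpha_i/2)s_{i+1}.$$

Backward induction from $s_K=0$ gives $s_i\le2/\delta$. ∎

For a sequence of vectors $\{n_i\}$, define $N_j[n]=\sum_{i<j}\alpha_i\Pi^1_{i+1,j}n_i$.

**Lemma 3.** Suppose that $\Delta_{j+1}=(1-\alpha_j)\Delta_j+\alpha_j(f_j+n_j)$ with $\|f_j\|\le\beta\|\Delta_j\|$. Suppose also that $\|N_j[n]\|_{L^2}\le a_j$ for $j\le k$, where $\{a_j\}$ is admissible. Then

$$\|\Delta_k\|_{L^2}\le\frac{\alpha_k}{\alpha_0}\|\Delta_0\|_{L^2}+\frac{5a_k}{\delta}.$$

*Proof.* Write $N_j=N_j[n]$. Since $\Delta_{j+1}-N_{j+1}=(1-\alpha_j)(\Delta_j-N_j)+\alpha_jf_j$, we have

$$\|\Delta_{j+1}-N_{j+1}\|\le(1-\delta\alpha_j)\|\Delta_j-N_j\|+\alpha_j\|N_j\|.$$

Iterate this inequality, apply Lemma 2(a) and (b), and add $\|N_k\|_{L^2}$. ∎

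Lemma 2(c) gives $\|N_j[g]\|_{L^2}\le\sigma\sqrt{2\alpha_j}$. Lemma 3 with $\Delta_j=z_j$ therefore yields

$$\|z_k\|_{L^2}\le\frac{8\sigma\sqrt{\alpha_k}}{\delta}\le\frac R4\sqrt{\alpha_k}.\tag{8}$$

**2.4.2. Replacing the Markovian Noise: Proof of Proposition 1.** Let $G(x,y)=F(x,y)-F(0,y)-\bar F(x)$. This function is $A$-Lipschitz in $x$, vanishes at $x=0$, and has $\mu$-mean zero. Hence $\hat G=\sum_{t\ge0}P^tG$ solves the Poisson equation $\hat G-P\hat G=G$, is $A\tau$-Lipschitz in $x$, and vanishes at $x=0$.

The difference $\Delta_j=x_j-z_j$ satisfies the recursion in Lemma 3, with $f_j=\bar F(x_j)-\bar F(z_j)$ and

$$n_j=G(x_j,Y_j)+w_j'+\zeta_j-g_j=D_j+E_j+(C_{j+1}-C_j),$$

where

$$\begin{aligned}
D_j&=\hat G(x_j,Y_{j+1})-P\hat G(x_j,Y_j)+w_j',\\
E_j&=\hat G(x_{j+1},Y_{j+1})-\hat G(x_j,Y_{j+1}),\\
C_j&=\sum_{i<j}(\zeta_i-g_i)-\hat G(x_j,Y_j).
\end{aligned}$$

The $D_j$ are martingale differences in the original filtration. The Gaussian vectors enter only through (3), so they need not be adapted.

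We use induction on $k$. The case $k=0$ follows from the definition of $R$. Suppose that $\|x_i\|_{L^2}\le R\sqrt{\alpha_i}$ for all $i<k$. Since $A\sqrt{\alpha_0}\le1$ and $B\le R$,

$$\|x_{i+1}-x_i\|_{L^2}\le\alpha_i\big(A\|x_i\|_{L^2}+B\big)\le2R\alpha_i,\qquad i<k.$$

In particular, $\|x_i\|_{L^2}\le3R\sqrt{\alpha_0}$ for all $i\le k$. Fix $j\le k$. We bound the three parts of $N_j[n]$.

*The martingale part.* We have $\|D_i\|_{L^2}\le3A\tau R\sqrt{\alpha_i}$ for $i<j$. By Lemma 2(a), $\alpha_i^2\Pi^1_{i+1,j}\le4\alpha_j^2$, so $\sum_{i<j}\alpha_i^3(\Pi^1_{i+1,j})^2\le4\alpha_j^2$. Therefore $\|N_j[D]\|_{L^2}\le6\kappa A\tau R\alpha_j$.

*The change in the iterate.* We have $\|E_i\|_{L^2}\le2A\tau R\alpha_i$ for $i<j$. Lemma 2(b) gives $\|N_j[E]\|_{L^2}\le8A\tau R\alpha_j$.

*The telescoping part.* For $i\le j$, we have $\|C_i\|_{L^2}\le\bar C:=\Lambda\log(j+2)+3\tau R$. The sequence $N_i'=N_i[C_{\cdot+1}-C_\cdot]-\alpha_iC_i$ satisfies

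$$N_0'=-\alpha_0C_0,\qquad N'_{i+1}=(1-\alpha_i)N_i'-\alpha_i^2C_i+(\alpha_i-\alpha_{i+1})C_{i+1}.$$

Since $\alpha_i-\alpha_{i+1}\le\alpha_i^2$, Lemma 2 gives $\|N_j'\|_{L^2}\le9\alpha_j\bar C$. This part therefore contributes at most $10\alpha_j\bar C$.

Adding the three bounds gives

$$\|N_j[n]\|_{L^2}\le\alpha_j\big(44\kappa A\tau R+10\Lambda\log(j+2)\big),$$

and the right side is admissible. By Lemma 3 and Condition 1,

$$\|x_k-z_k\|_{L^2}\le\frac{R\alpha_k}{4\sqrt{\alpha_0}}+\frac{220\kappa A\tau R\alpha_k}{\delta}+\frac{50\Lambda\alpha_k\log(k+2)}{\delta}\le e_k\le\frac{3R}{4}\sqrt{\alpha_k}.$$

Together with (8), this completes the induction. ∎

**2.4.3. Bounding the Fluctuation: Proof of Proposition 2.** We use the Maurey–Pisier inequality (Pisier 1986, Theorem 2.2). If $f$ is a Lipschitz $C^1$ map into a finite-dimensional normed space, and $g,g'$ are independent copies of a centered Gaussian vector, then

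$$\mathbb E\|f(g)-\mathbb Ef(g)\|^2\le\frac{\pi^2}{4}\,\mathbb E\|Df(g)\,g'\|^2.$$

Convolving $\bar F$ with a smooth compactly supported probability density gives a smooth $\beta$-contraction. As the support shrinks, the operator and each iterate of (4) converge uniformly. The argument below does not use $\bar F(0)=0$, so we may assume that $\bar F$ is smooth.

Let $J_l=(1-\alpha_l)I+\alpha_lD\bar F(z_l)$, so that $\|J_l\|\le1-\delta\alpha_l$. Let $\Phi_{j,i}=J_{j-1}\cdots J_i$, with $\Phi_{j,j}=I$. The derivative of $f=\sum_jc_jz_j$ with respect to $g_i$ is

$$M_i=\alpha_i\sum_{j>i}c_j\Phi_{j,i+1}.\tag{9}$$

By the Cauchy–Schwarz inequality and Lemma 2,

$$\sum_i\|M_i\|^2\le\sum_i\Big(\sum_{j>i}T_{ij}\Big)\Big(\sum_{j>i}T_{ij}c_j^2\Big)\le\frac2{\delta^2}\sum_jc_j^2.$$

For $f=z_k$, we have instead $\sum_i\|M_i\|^2\le\sum_{i<k}T_{ik}^2\le2\alpha_k/\delta$.

Given $g$, the matrices $M_i$ are deterministic, so

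$$\mathbb E\Big[\Big\|\sum_iM_ig_i'\Big\|^2\ \Big|\ g\Big]\le\sigma^2\sum_i\|M_i\|^2.\tag{10}$$

Both claims follow because $\pi^2/2<5$. ∎

**2.4.4. Identifying the Shift: Proof of Proposition 3.** Condition 1 gives $\lambda\le\delta/4$, and $H+\lambda I$ is $(\beta+\lambda)$-Lipschitz. By variation of constants and Grönwall's inequality, two solutions of (6) driven by the same Brownian motion satisfy

$$\|U(t)-U'(t)\|\le e^{-(\delta-\lambda)t}\|U(0)-U'(0)\|.\tag{11}$$

The transition semigroup is thus a strict contraction in the quadratic Wasserstein distance. It has an invariant law with a finite second moment, and (11) shows that there is no other invariant law.

Let $U$ be stationary, and let $dO=-O\,dt+\Sigma^{1/2}dW$ with $O(0)=0$. Then $\|O(t)\|_{L^2}\le\sigma/\sqrt2$, and the argument for (11) gives

$$\|U(t)-O(t)\|\le e^{-(\delta-\lambda)t}\|U(0)\|+(\beta+\lambda)\int_0^te^{-(\delta-\lambda)(t-s)}\|O(s)\|\,ds.$$

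Letting $t\to\infty$ yields $\|U(0)\|_{L^2}\le\sigma/(\sqrt2(\delta-\lambda))\le\sigma/\delta$. The drift in (6) is $2$-Lipschitz and vanishes at zero. Hence

$$\|U(t+s)-U(t)\|_{L^2}\le2s\sigma/\delta+\sigma\sqrt s\le2\sigma\sqrt s,\qquad0\le s\le\alpha_0.\tag{12}$$

Now drive (4) by $g_j=\alpha_j^{-1/2}\Sigma^{1/2}(W(t_{j+1})-W(t_j))$. These vectors are i.i.d. $\mathcal N(0,\Sigma)$. With $U_j=U(t_j)$, equations (6) and (12) give

$$U_{j+1}=U_j+\alpha_j\big(H(U_j)+\lambda U_j-U_j\big)+\sqrt{\alpha_j}\,g_j+\eta_j,\qquad\|\eta_j\|_{L^2}\le4\sigma\alpha_j^{3/2}.$$

Set $u_j=\sqrt{\alpha_j}\,U_j$ and $\lambda_j=(1-\sqrt{\alpha_{j+1}/\alpha_j})/\alpha_j$. By the homogeneity of $H$,

$$u_{j+1}=u_j+\alpha_j\big(H(u_j)-u_j+g_j\big)+r_j,$$

where

$$r_j=\sqrt{\alpha_j}\,\eta_j+\alpha_j^{3/2}\big[\lambda(U_j-U_{j+1})+(\lambda-\lambda_j)U_{j+1}\big].$$

If $\xi=1$, Taylor's theorem gives $|\lambda-\lambda_j|\le3/(8\alpha(j+h))\le\alpha_j$. If $\xi<1$, then $0\le\lambda_j\le1/(2(j+h)\alpha_j)$. In both cases,

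$$\mathbb E\|r_j\|\le\alpha_j\Big(5\sigma\alpha_j+\frac{\sigma\,\mathbb 1_{\{\xi<1\}}}{2\delta(j+h)\sqrt{\alpha_j}}\Big).$$

By (5) and (8), $\mathbb E\|\bar F(z_j)-H(z_j)\|\le2\Psi(R\sqrt{\alpha_j})$. Subtracting the recursions for $z_j$ and $u_j$ gives

$$\mathbb E\|z_{j+1}-u_{j+1}\|\le(1-\delta\alpha_j)\,\mathbb E\|z_j-u_j\|+\alpha_j\Big(2\Psi(R\sqrt{\alpha_j})+5\sigma\alpha_j+\frac{\sigma\,\mathbb 1_{\{\xi<1\}}}{2\delta(j+h)\sqrt{\alpha_j}}\Big).$$

The sequence in parentheses is admissible, because $\Psi(r)/r^2$ is nonincreasing in $r$ and $\xi>1/2$. Lemma 2 now yields

$$\mathbb E\|z_k-u_k\|\le\frac{\sigma\alpha_k}{\delta\sqrt{\alpha_0}}+\frac{20\sigma\alpha_k}{\delta}+e_k'\le e_k+e_k'.\qquad∎$$

**2.4.5. Combining the Estimates.** Write

$$x_j-\sqrt{\alpha_j}\,b=(z_j-\mathbb Ez_j)+(x_j-z_j)+(\mathbb Ez_j-\sqrt{\alpha_j}\,b).$$

Proposition 2 controls the first term and its weighted sums. The second term has $L^2$-norm at most $e_j$ by Proposition 1. The third depends only on the law of $z_j$, so its norm is at most $e_j+e_j'$ by Proposition 3. This proves parts (1) and (2). Part (3) follows from Proposition 2 and the bound $\|(x_j-\mathbb Ex_j)-(z_j-\mathbb Ez_j)\|_{L^2}\le2e_j$. ∎

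## 3. Application in RL: $Q$-Learning

Consider a Markov decision process with finite state and action sets $\mathcal S$ and $\mathcal A$, rewards $\mathcal R(s,a)\in[0,1]$, and discount factor $\gamma\in(0,1)$. Let $Q^*$ be its optimal $Q$-function and $V^*(s)=\max_aQ^*(s,a)$. Asynchronous $Q$-learning follows one trajectory of a behavior policy and changes only the visited entry:

$$Q_{k+1}(S_k,A_k)=Q_k(S_k,A_k)+\alpha_k\Big(\mathcal R(S_k,A_k)+\gamma\max_aQ_k(S_{k+1},a)-Q_k(S_k,A_k)\Big).$$

**Assumption 5.** The behavior policy gives every action positive probability and induces an irreducible, aperiodic chain on $\mathcal S$.

### 3.1. Properties of the Algorithm

Let $\mathcal K$ be the diagonal matrix of stationary state-action probabilities, $\mathcal K_{\min}$ its smallest diagonal entry, and $\mathcal H$ the Bellman optimality operator. Chen et al. (2024, Proposition 5) write the algorithm in the form (1), with $Y_k=(S_k,A_k,S_{k+1})$, $w_k=0$, $A_1=2$, and

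$$\bar F(Q)=\mathcal K\mathcal H(Q)+(I-\mathcal K)Q.$$

This is an $\ell_\infty$-contraction with $\delta=\mathcal K_{\min}(1-\gamma)$. It is piecewise affine, so it has order one.

The $\zeta_k$ are martingale differences, each with at most one nonzero entry. Hence $\Sigma$ is diagonal, with diagonal

$$v(s,a)=\mathcal K(s,a)\,\gamma^2\operatorname{Var}\big(V^*(S')\mid s,a\big),$$

where $S'$ denotes the next state.

### 3.2. Finite-Sample Bounds

**Theorem 2.** Let Assumption 5 hold, and let $\alpha_k=\alpha/(k+h)^\xi$ with $\xi\in(1/2,1)$, $\alpha>0$, and $h\ge1$. The estimate $\hat Q_k$ defined by (2) satisfies

$$\big(\mathbb E\|\hat Q_k-Q^*\|_\infty^2\big)^{1/2}\le\sqrt{\frac{40\,q_k\log(2|\mathcal S||\mathcal A|)}{\mathcal K_{\min}(1-\gamma)^3\,k}}+O\big(k^{-\min\{\xi,\,1-\xi/2\}}\log^2k\big),$$

where the constant in the remainder depends on the instance and the step sizes. Moreover, $\sqrt k(\hat Q_k-Q^*)$ converges in law to a centered Gaussian vector.

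*Proof.* Asymptotic normality is Corollary 1(3). For the bound, we follow the proof of Corollary 1(2) and sharpen only (10). As in that proof, we may discard finitely many iterates and assume Condition 1.

Every Jacobian of the smoothed operator has the form $I-\mathcal K+\gamma\mathcal KP^\pi$, where $P^\pi$ is the state-action transition matrix of a randomized policy $\pi$. Thus $J_i=I-\alpha_i\mathcal K(I-\gamma P^{\pi_i})$ has nonnegative entries.

We use a form of the total-variance argument of Azar et al. (2013). Put $\ell=1/(1-\gamma)$ and $X=\ell-Q^*$, whose entries lie in $[0,\ell]$. Then

$$X(s',a')\ge\ell-V^*(s')\ge0,\qquad\gamma\,\mathbb E[\ell-V^*(S')\mid s,a]=X(s,a)-(1-\mathcal R(s,a)).$$

With squares taken entrywise, every policy $\pi$ therefore satisfies

$$\gamma P^\pi X^2\ge\gamma^2\operatorname{Var}(V^*(S')\mid\cdot)+\big(X-(1-\mathcal R)\big)^2\ge\gamma^2\operatorname{Var}(V^*(S')\mid\cdot)+X^2-2\ell.$$

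Hence $\Xi=2\ell^2-X^2$ satisfies $0\le\Xi\le2\ell^2$ and $\alpha_iv\le(I-J_i)\Xi$. Telescoping gives

$$\sum_{i<j}\alpha_i\Phi_{j,i+1}v\le\sum_{i<j}(\Phi_{j,i+1}-\Phi_{j,i})\Xi=(I-\Phi_{j,0})\Xi\le2\ell^2.\tag{13}$$

The entries of $\alpha_i\Phi_{j,i+1}$ lie in $[0,T_{ij}]$. By (9), the Cauchy–Schwarz inequality, and Lemma 2(c),

$$M_i(l,n)^2\le\frac2\delta\sum_{j>i}c_j^2\,\alpha_i\Phi_{j,i+1}(l,n).$$

Multiply by $v(n)$, sum over $i$ and $n$, and apply (13). This shows that, given $g$, each coordinate of $\sum_iM_ig_i'$ is a centered Gaussian variable with variance at most $4\ell^2\delta^{-1}\sum_jc_j^2$. By the maximal inequality (14) in Appendix B and the Maurey–Pisier inequality,

$$\mathbb E\Big\|\sum_jc_j(z_j-\mathbb Ez_j)\Big\|_\infty^2\le\frac{4\pi^2\log(2|\mathcal S||\mathcal A|)}{\mathcal K_{\min}(1-\gamma)^3}\sum_jc_j^2.$$

Since $4\pi^2<40$, using this bound in place of Proposition 2 proves the theorem. ∎

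### 3.3. Related Literature on $Q$-Learning

Chen et al. (2024) obtain the sample complexity $\tilde O(\mathcal K_{\min}^{-3}(1-\gamma)^{-5}\epsilon^{-2})$. Li et al. (2024) improve the leading term to $\tilde O(\mathcal K_{\min}^{-1}(1-\gamma)^{-4}\epsilon^{-2})$. They also show, for synchronous updates, that the fourth power is unavoidable for the last iterate.

The third power is minimax optimal with a generative model (Azar et al. 2013). It has been attained by changing the updates through variance reduction (Wainwright 2019, Li et al. 2020). Li et al. (2023) attain it for averaged synchronous $Q$-learning under a Lipschitz condition that holds when the optimal policy is unique.

Theorem 2 needs neither modified updates nor such a condition. Unlike the variance-reduction bounds, however, its remainder depends on the smallest positive action gap.

## 4. Conclusion

In any norm, the iterates of contractive Markovian SA fluctuate with the same dependence on $1-\beta$ as in Euclidean space. The additional factor in $\ell_\infty$ bounds comes from a shift of their mean. When the operator has directional derivatives at the solution, a signed average cancels this shift and attains the optimal leading term. It remains open to find the optimal dependence of the lower-order terms on the dimension, the mixing time, and $1-\beta$.

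## Appendix A. Proof of Corollary 1

(1) Since $\alpha_k=4\alpha_n$, the shift cancels in $2x_n-x_k$. Two applications of Theorem 1(1) give the leading term $4\sigma\sqrt{5\alpha_n/\delta}\le13\sigma/(\delta\sqrt{n+h})$. The remainder estimates follow from $\Psi(r)=o(r)$ and $\Psi(r)\le Lr^2$, respectively.

(2) We have $c_{j,k}=(q_k/k)(1-\sqrt{\alpha_j}\,S_1/S_2)$ and $S_1/S_2\le\alpha_k^{-1/2}$. Therefore

$$|c_{j,k}|\le\frac{q_k}{k}\sqrt{\frac{\alpha_j}{\alpha_k}}=O\big(k^{\xi/2-1}(j+1)^{-\xi/2}\big).$$

Condition 1 holds for the recursion restarted at some time $k_0$, and $x_{k_0}$ is square integrable. Apply Theorem 1(2) from that time on. The first $k_0$ terms $c_{j,k}(x_j-x^*-\sqrt{\alpha_j}\,b)$ contribute $O(k^{\xi/2-1})$. For the others,

$$\varepsilon_j=O\big(j^{-\xi(1+\theta)/2}\log j+j^{\xi/2-1}\big).$$

Summing $|c_{j,k}|\varepsilon_j$ gives the stated remainder.

(3) By Propositions 1 and 3, inequality (12), and the estimates just made, $\sqrt k(\hat x_k-x^*)$ has the same limit law as

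$$t_k^{-1/2}\int_0^{t_k}\varphi_k(t/t_k)\,(U(t)-b)\,dt,$$

where $\varphi_k(t/t_k)=c_{j,k}\sqrt{kt_k/\alpha_j}$ for $t\in[t_j,t_{j+1})$. The formula for $c_{j,k}$ shows that the functions $\varphi_k$ are uniformly bounded. They converge pointwise on $(0,1)$ to a function $\varphi(s)$ that is affine in $s^{\xi/(2-2\xi)}$. Since $\int_0^1\varphi_k^2=q_k$, we have $\int_0^1\varphi^2=q$.

By (11), $\|\mathbb E[U(t)\mid U(0)]-b\|_{L^2}$ decays exponentially. Hence the covariances of $U$ are integrable, and each linear functional of $U-b$ lies in the range of the $L^2$-generator. The process is ergodic because its invariant law is unique.

For a stationary ergodic Markov process and a function $f$ in that range, $s\mapsto T^{-1/2}\int_0^{Ts}f(U(t))\,dt$ converges to a Brownian motion with the long-run variance of $f$ (Bhattacharya 1982). By the Cramér–Wold device, this gives the limit $\mathcal N(0,\Gamma\int\tilde\varphi^2)$ when $\varphi_k$ is replaced by a fixed step function $\tilde\varphi$. Because the covariances are integrable, the $L^2$ error of this replacement is at most a constant times $\|\varphi_k-\tilde\varphi\|_{L^2[0,1]}$. Letting $k\to\infty$ and then $\tilde\varphi\to\varphi$ completes the proof. ∎

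## Appendix B. Proof of Lemma 1

In the Euclidean norm, orthogonality gives $\sigma^2\le\operatorname{tr}\Sigma$, and a single identity matrix attains this value.

Let $X_1,\dots,X_d$ be centered Gaussian variables with variances at most $s^2$. Then $\mathbb Ee^{X_l^2/(4s^2)}\le\sqrt2$, so Jensen's inequality gives

$$\mathbb E\max_lX_l^2\le4s^2\log(2d).\tag{14}$$

In the $\ell_\infty$-norm, each row of $M_i$ has $\ell_1$-norm at most $\|M_i\|$. Each coordinate of $\sum_iM_ig_i$ therefore has variance at most $\max_l\Sigma_{ll}$, and (14) applies.

For a general norm, interpolation between $L^1(\mu)$ and $L^\infty(\mu)$ shows that the norm of $P^t$ on mean-zero functions in $L^2(\mu)$ is at most $2\sqrt{d_Y(t)}$. Since $d_Y(t)\le2^{-\lfloor t/t_{\rm mix}\rfloor}$, summing the autocovariances gives $\Sigma\preceq14t_{\rm mix}\operatorname{Cov}(\zeta)$, where $\zeta$ has the stationary law of $\zeta_k$.

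By Jensen's inequality, $\sigma$ is monotone in $\Sigma$. It thus suffices to show that $\sigma\le\kappa B$ when $\Sigma=\operatorname{Cov}(\zeta)$. In that case $\sum_iM_ig_i$ is the limit in law of $n^{-1/2}\sum_i\sum_{l\le n}M_i\zeta^{(i,l)}$, where the $\zeta^{(i,l)}$ are independent copies of $\zeta$. These sums have $L^2$-norm at most $\kappa B$, and Fatou's lemma gives the claim. ∎

## Appendix C. Proof of Proposition 4

(1) Whatever point is queried, an evaluation is equivalent to an observation of $x^*+w_j/\delta$. This is a Gaussian location model. By the local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11), the rescaled minimax risk for a symmetric convex loss is asymptotically at least the expected loss of $\mathcal N(0,\Sigma/\delta^2)$.

For (2) and (3), write $x_j=(m_j,s_j)$. The variable $s_j$ is centered Gaussian, and its variance obeys $v_{j+1}=(1-\alpha_j)^2v_j+\alpha_j^2$. Induction gives $v_j\ge\alpha_j/2$. The first coordinate obeys

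$$m_{j+1}=(1-\delta\alpha_j)m_j+\alpha_j\big(\beta\phi(s_j)+w_j^{(1)}\big).$$

(2) Since $\mathbb E|s_j|\ge\sqrt{\alpha_j/\pi}$ and $\beta\ge1/2$,

$$\mathbb Em_{j+1}\ge(1-\delta\alpha_j)\,\mathbb Em_j+\alpha_j^{3/2}/4.$$

Induction gives $\mathbb Em_j\ge\min\{1,\sqrt{\alpha_k}/(4\delta)\}$ for all $j\le k$.

Next, $\delta au-a^{3/2}/4\le3\delta^3u^3$ for all $a,u\ge0$. Let $u_0=\min\{1,(6\delta^3k)^{-1/2}\}$, so that $3\delta^3u_0^3\le u_0/(2k)$. A second induction gives $\mathbb Em_j\ge u_0(1-j/(2k))\ge u_0/2$ for all $j\le k$. Both lower bounds pass to convex combinations, and squaring them proves the claim.

(3) Put $p=\sum_jc_j\Pi^\delta_{0,j}$ and $\tilde c_i=\delta\sum_{j>i}T_{ij}c_j$ for $i<k$. Then $\sum_i\tilde c_i=1-p$ and

$$\sum_jc_jm_j=p+\frac1\delta\sum_i\tilde c_i\big(w_i^{(1)}+\beta\phi(s_i)\big).$$

For at least one of $\phi$ and $-\phi$, the second moment of this quantity is at least

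$$p^2+\frac1{\delta^2}\sum_i\tilde c_i^2+\frac1{4\delta^2}\Big(\sum_i\tilde c_i\,\mathbb E\phi(s_i)\Big)^2.$$

The claim is immediate if $|p|\ge1/2$ or $\sum_i\tilde c_i^2\ge\alpha_k$. Otherwise, $\sum_i\tilde c_i\ge1/2$ and $\sum_i|\tilde c_i|\le\sqrt{k\alpha_k}$. Take

$$\phi(s)=\frac{1-\cos\nu s}{\nu},\qquad\nu^2=\frac{2\log(16k\alpha_k)}{\alpha_k}.$$

Then $0<\mathbb E\cos(\nu s_i)=e^{-\nu^2v_i/2}\le(16k\alpha_k)^{-1/2}$, so $\sum_i\tilde c_i\,\mathbb E\phi(s_i)\ge1/(4\nu)$. The mean-square error is therefore at least $1/(64\delta^2\nu^2)$, as claimed. ∎
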